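# BOUNDEDNESS IN PROBABILITY IMPLIES THE FULL MODERATE DEVIATION THEOREM FOR THE LIKELIHOOD RATIO STATISTIC IN SQUARE INTEGRABLE CONTAMINATION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test uniformity against the densities $1+\vartheta a$, where $0\le\vartheta\le1$ and $a$ ranges over an arbitrary countable family of square integrable, possibly unbounded, directions. We prove that the likelihood ratio statistic obeys the moderate deviation (MD) theorem in the full range if and only if it is bounded in probability under the null hypothesis. In that case its null tail at $u\ge1$ is at most $\exp\{-u+Cu^{2/3}\}$ for all sample sizes, and the power $2/3$ cannot be lowered in general. It follows that, as the level tends to 0, the likelihood ratio test needs asymptotically as many observations as the Neyman-Pearson test, uniformly over the alternatives. If the normalized directions form a Donsker class and the densities are uniformly bounded away from 0, the test is asymptotically uniformly most powerful. The proofs rest on a maximal inequality for likelihood ratios which needs no moment assumptions.

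*Key words and phrases: testing for uniformity, likelihood ratio test, Neyman-Pearson test, moderate deviations, intermediate efficiency, vanishing shortcoming, empirical process.*

*MSC Subject Classification: 62G10, 60F10, 62G20, 60E15.*

## 1. Introduction

In the intermediate approach of Oosterhoff (1969) and Kallenberg (1983), tests are compared at levels which tend to 0 more slowly than exponentially. The basic tool is the MD theorem for a test statistic $T_n$ under the null hypothesis, that is, the relation
$$-\lim_{n\to\infty}\frac1{nx_n^2}\log Pr(T_n\ge\sqrt n\,x_n)=c>0. \tag{1}$$
It holds *in the full range* if it holds for all positive $x_n\to0$ with $nx_n^2\to\infty$.

For testing uniformity against a density $1+\vartheta_na$, the normalized Neyman-Pearson statistic has this property when $a$ is bounded (Inglot and Ledwina, 1996). Ćmiel, Inglot and Ledwina (2019, Remark 5) raised the unbounded case, which already arises for Gaussian shifts. Inglot (2020) proved a restricted MD theorem for $a\in L_2(0,1)$. He also showed that no single finite moment of $a$ guarantees the full range.

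The purpose of such results is to decide whether a test which does not know the alternative can do as well as the Neyman-Pearson test. We study this question, and the MD theorem behind it, for the likelihood ratio test with both $\vartheta$ and $a$ unknown.

Let $X_1,\dots,X_n$ be independent observations in $[0,1]$. The hypothesis $H_0$ says that they have the uniform distribution $P_0$. Let $\mathcal A$ be a nonempty family of measurable functions, none vanishing almost everywhere, such that
$$a\ge-1,\qquad\int_0^1a(t)\,dt=0. \tag{2}$$
Put $\mathcal F=\{\vartheta a:\ a\in\mathcal A,\ 0\le\vartheta\le1\}$. The alternatives are the distributions $P_f$ with densities $1+f$, $f\in\mathcal F$. Every convex set of densities containing the uniform one is of this form. Write
$$\ell_n(f)=\sum_{i=1}^n\log(1+f(X_i)),\qquad S_n(f)=\sum_{i=1}^nf(X_i),\qquad\Lambda_n=\sup_{f\in\mathcal F}\ell_n(f).$$
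Thus $\ell_n(f)$ is the Neyman-Pearson statistic and $\Lambda_n$ is the likelihood ratio statistic.

Our main result (Theorem 2) says that, for $\mathcal A\subset L_2(0,1)$, the statistic $\sqrt{2\Lambda_n}$ satisfies (1) in the full range with $c=1/2$ *if and only if $\Lambda_n$ is bounded in probability under $H_0$*. No smoothness, entropy, envelope or higher moment condition is assumed. So, in these models, any limit theorem of Wilks' type implies the MD theorem. It also implies that the likelihood ratio test has efficiency 1, uniformly over the alternatives, as the level tends to 0 (Corollary). For Donsker classes of normalized directions, with densities uniformly bounded away from 0, even the maximal loss of power tends to 0 (Theorem 3). For directions outside $L_2(0,1)$ we obtain an explicit tail bound (Theorem 1), but not an equivalence.

The closest earlier results are the following.

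* Optimality of likelihood ratio tests at small levels was proved by Bahadur (1967) for fixed alternatives under compactness and integrability conditions. Oosterhoff and van Zwet (1972) and Kallenberg (1978, 1983) treated multinomial and exponential families.
* Limit laws for $\Lambda_n$ in mixture models were obtained under Donsker conditions by Gassiat (2002), Liu and Shao (2003) and Zhang and Volgushev (2025).
* Wong and Shen (1995) proved exponential bounds for suprema of likelihood ratios under bracketing conditions, with constants too weak to give (1).
* Bercu, Gassiat and Rio (2002), motivated by contamination tests, obtained moderate deviations for self-normalized empirical processes under a second moment condition on the envelope.
* For a *single* direction, Ming et al. (2026, Theorem 3.3) proved that $Pr(\Lambda_n\ge u)\le e^{-u}$. In that case their bound is better than ours.
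* A prototype of Theorem 2 is the result of Giné, Götze and Mason (1997) that self-normalized sums of i.i.d. real variables are uniformly subgaussian once they are bounded in probability.

The results are stated in Section 2 and proved in Section 3. The Appendix contains two examples.

To avoid measurability questions we take $\mathcal A$ countable, so that all suprema below reduce to countable ones. Replacing a larger family by a pointwise dense countable subfamily does not change $\Lambda_n$. We write $P_f^n$ for product measures, $E_0$ for expectation under $H_0$, $\|\cdot\|$ for the norm of $L_2(0,1)$, and $y_\pm=\max(\pm y,0)$. Integrals are over $[0,1]$ unless indicated otherwise.

## 2. Moderate deviations for $\Lambda_n$

We begin with the inequality on which everything else depends. It bounds an exponential moment of the maximal log-likelihood by a first moment of the empirical process.

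**Proposition 1.** *Let $\mathcal G$ be a countable family of functions satisfying (2), and put $w(k)=E_0\sup_{a\in\mathcal G}S_k(a)$, $w(0)=0$. Let $0<\vartheta<1$, and let $K$ be binomial with parameters $n$ and $1-\vartheta$. Then*
$$\log E_0\sup_{a\in\mathcal G}\prod_{i=1}^n(1+\vartheta a(X_i))\le\frac{\vartheta}{1-\vartheta}\,Ew(K)\le\frac{\vartheta}{1-\vartheta}\,w(n). \tag{3}$$

This is a counterpart, for i.i.d. observations, of the inequality
$$\log E\sup_t\exp\{G_t-\tfrac12\mathrm{Var}\,G_t\}\le E\sup_tG_t$$
for centered Gaussian processes (McMullen, 1991; Vitale, 1996; see Mourtada, 2023). Related estimates for bounded log-likelihoods are due to Opper and Haussler (1999) and Grünwald and Mehta (2019).

Localizing (3) gives a tail bound for every family $\mathcal A$. Let
$$H(f)=1-\int\sqrt{1+f}=\frac12\int(\sqrt{1+f}-1)^2.$$
Let $\varepsilon_i$ be independent symmetric signs, independent of the sample, and put
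$$R_n(u)=E_0\sup\Big\{\sum_{i=1}^n\varepsilon_if(X_i):\ f\in\mathcal F,\ nH(f)\le16u\Big\}.$$

**Theorem 1.** *For every family $\mathcal A$ satisfying (2), every $n\ge1$ and every $u>0$,*
$$P_0^n(\Lambda_n>u)\le2\exp\Big\{-\Big(\sqrt u-\sqrt{2R_n(u)}\Big)_+^2\Big\}. \tag{4}$$

In particular, $\log P_0^n(\Lambda_n>u_n)\le-u_n(1+o(1))$ whenever $u_n\to\infty$ and $R_n(u_n)=o(u_n)$. Here $\mathcal A$ may depend on $n$. Example 1 in the Appendix applies (4) to directions which are not square integrable.

From now on suppose that $\mathcal A\subset L_2(0,1)$, and put
$$\mathcal F(\rho)=\{f\in\mathcal F:\|f\|\le\rho\},\qquad\mathcal V=\{a/\|a\|:a\in\mathcal A\}.$$

**Theorem 2.** *Suppose that $\mathcal A\subset L_2(0,1)$ satisfies (2). The following conditions are equivalent.*

*(a) $\Lambda_n$ is bounded in probability, i.e. $\lim_{M\to\infty}\limsup_nP_0^n(\Lambda_n>M)=0$.*

*(b) For all positive $x_n$ with $x_n\to0$ and $nx_n^2\to\infty$,*
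$$-\lim_{n\to\infty}\frac1{nx_n^2}\log P_0^n\big(\sqrt{2\Lambda_n}\ge\sqrt n\,x_n\big)=\frac12 .$$

*(c) There is a constant $C$ such that*
$$P_0^n(\Lambda_n\ge u)\le\exp\{-u+Cu^{2/3}\}\qquad\text{for all } n\ge1,\ u\ge1.$$

*(d) $\displaystyle\sup_nE_0\sup_{f\in\mathcal F(1/\sqrt n)}S_n(f)<\infty$.*

We turn to the statistical consequences. Write $L=\log(1/\alpha)$. The likelihood ratio test of level $\alpha$ rejects when $\Lambda_n>c_{n\alpha}$, where $c_{n\alpha}$ is the smallest number with $P_0^n(\Lambda_n>c_{n\alpha})\le\alpha$. Let $\beta_{n\alpha}(f)$ be its power at $P_f$. Let $\beta^*_{n\alpha}(f)$ be the power of the most powerful level $\alpha$ test against $P_f$. Denote by $N(\alpha,\beta,f)$ and $N^*(\alpha,\beta,f)$ the smallest sample sizes from which on these two powers, respectively, are at least $\beta$.

**Corollary.** *Suppose that $\mathcal A\subset L_2(0,1)$ satisfies (2) and that $\Lambda_n$ is bounded in probability under $H_0$. For every $\beta\in(0,1)$ there is a constant $C$ such that, for all sufficiently small $\alpha$,*
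$$1\le\sup_{f\in\mathcal F,\,f\ne0}\frac{N(\alpha,\beta,f)}{N^*(\alpha,\beta,f)}\le1+CL^{-1/3}.$$

No relation between $\alpha$ and $f$ is imposed. The Corollary therefore covers Bahadur's fixed alternatives, as well as local alternatives with any rate of convergence and with varying directions.

**Remark.** The power $2/3$ in (c) cannot be lowered, even for uniformly bounded directions (Example 2 in the Appendix). Condition (a) is often already known. For instance, Zhang and Volgushev (2025) proved it for testing a fixed finite Gaussian location mixture against all mixtures with means in a bounded set. The likelihood ratios in that model are square integrable, so Theorem 2 and the Corollary apply to it.

Efficiency 1 does not by itself make the difference of powers small. That difference is called the shortcoming (cf. Inglot, Kallenberg and Ledwina, 2000). To control it we need a remainder $o(\sqrt u)$ in (c).

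**Theorem 3.** *Suppose that $\mathcal A\subset L_2(0,1)$ satisfies (2), that $\mathcal V$ is a $P_0$-Donsker class, and that $a\ge-b$ for some $b\in(0,1)$ and all $a\in\mathcal A$. Then*
$$\sup_nP_0^n(\Lambda_n\ge u)\le\exp\{-u+o(\sqrt u)\}\qquad\text{as } u\to\infty, \tag{5}$$
*and*
$$\lim_{\alpha\to0}\ \sup_{n\ge1}\ \sup_{f\in\mathcal F}\big(\beta^*_{n\alpha}(f)-\beta_{n\alpha}(f)\big)=0. \tag{6}$$

Consider the directions
$$a_r(t)=\frac{\sqrt{1-2r}}{r}\big((1-r)t^{-r}-1\big),$$
for which Inglot (2020) showed that the Neyman-Pearson statistic violates the full MD theorem. Let $r$ range over the rationals in $[r_1,r_2]\subset(0,1/2)$. Then $\|a_r\|=1$ and $a_r\ge-\sqrt{1-2r_1}$. The family is Lipschitz in $r$ with a square integrable Lipschitz coefficient, so it is Donsker. Hence $\Lambda_n$ satisfies the full MD theorem, and by (6) asymptotically no power is lost by knowing neither $r$ nor $\vartheta$.

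## 3. Proofs

Below, $C$ denotes constants which may depend on $\mathcal A$ and may change from line to line. They do not depend on $n$, $u$, $\alpha$ or $f$.

**Proof of Proposition 1.** We couple a tilted sample with a null sample one coordinate at a time, as in Marton (1996). The coupling is by rejection sampling. A related device appears in Haghtalab, Roughgarden and Shetty (2021).

The functions in $\mathcal G$ are centered, so $w$ is nondecreasing by Jensen's inequality. This gives the second inequality in (3). For the first one we may assume, by monotone convergence, that $\mathcal G$ is finite.

Put $c=1-\vartheta$. The function $\Pi(x)=\max_a\prod_i(1+\vartheta a(x_i))$ is positive on $[0,1]^n$ and has a finite integral $J$. Let $\xi=(\xi_1,\dots,\xi_n)$ have density $\Pi/J$, and let $\hat a$ be the first function in $\mathcal G$ attaining the maximum at $\xi$. Let $g_i>0$ be the conditional density of $\xi_i$ given $\xi_1,\dots,\xi_{i-1}$. Put
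$$G_i=\max(g_i,c),\qquad h_i=\min(g_i,c)=cg_i/G_i.$$
We have $\prod_ig_i(\xi_i)=\Pi(\xi)/J$. Using $\log y\le y-1$ twice, we get
$$\log J=\sum_{i=1}^n\log\frac{1+\vartheta\hat a(\xi_i)}{g_i(\xi_i)}\le\sum_{i=1}^n\left[\frac{c+\vartheta(1+\hat a(\xi_i))}{G_i(\xi_i)}+\frac{G_i(\xi_i)}{g_i(\xi_i)}-2\right].$$
Given $\xi_1,\dots,\xi_{i-1}$, the variable $c/G_i(\xi_i)+G_i(\xi_i)/g_i(\xi_i)$ has mean $\int(h_i+G_i)=1+c$. Therefore
$$\log J\le\vartheta\left(E\sum_{i=1}^n\frac{1+\hat a(\xi_i)}{G_i(\xi_i)}-n\right). \tag{7}$$

Let $U_i,U_i'$ be independent uniform variables, independent of $\xi$. We define $Y_i$ with values in $[0,1]\cup\{*\}$. If $U_i\le c/G_i(\xi_i)$, we call $i$ accepted and put $Y_i=\xi_i$. Otherwise we use $U_i'$ to draw $Y_i$ from the law which has density $(c-h_i)/(1-\int h_i)$ on $[0,1]$ and its remaining mass at $*$.

Condition on $(\xi_j,U_j,U'_j)_{j<i}$. Acceptance contributes $h_i$ to the density of $Y_i$ on $[0,1]$, and rejection contributes $c-h_i$. Hence the $Y_i$ are independent with the common law $cP_0+(1-c)\delta_*$.

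On the other hand, given the whole vector $\xi$, the index $i$ is accepted with probability $c/G_i(\xi_i)$. Since $1+\hat a\ge0$, it follows that
$$cE\sum_{i=1}^n\frac{1+\hat a(\xi_i)}{G_i(\xi_i)}=E\sum_{i\text{ accepted}}(1+\hat a(Y_i))\le E\sum_{i:\,Y_i\ne*}(1+\hat a(Y_i))\le cn+Ew(K).$$
Inserting this into (7) proves (3). $\square$

We shall use Proposition 1 in three forms. First, $(1+y)^\vartheta\le1+\vartheta y$ for $y\ge-1$, so Markov's inequality gives
$$P_0^n\Big(\sup_{f\in\mathcal G}\ell_n(f)\ge u\Big)\le\exp\Big\{-\vartheta u+\frac\vartheta{1-\vartheta}Ew(K)\Big\}. \tag{8}$$
Second, suppose that $f\ge-b$ for all $f\in\mathcal G$, where $0<b<1$. Then (3), applied to the functions $f/b$ with $\vartheta=b$, gives
$$\log E_0\sup_{f\in\mathcal G}e^{\ell_n(f)}\le\frac1{1-b}E_0\sup_{f\in\mathcal G}S_n(f). \tag{9}$$
The third form handles distant alternatives.

**Lemma.** *Let $b,\gamma>0$ and $b+\gamma<1$. Suppose that for each $f\in\mathcal G$ there is a function $d_f\ge-b$ with $\int d_f=0$ and $\sqrt{1+f}\le1-\gamma+d_f$. Then*
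$$P_0^n\big(\ell_n(f)\ge0\text{ for some }f\in\mathcal G\big)\le\exp\Big\{-n\gamma+\frac{E_0\sup_fS_n(d_f)}{1-\gamma-b}\Big\}.$$

*Proof.* If $\ell_n(f)\ge0$, then
$$1\le\prod_i\sqrt{1+f(X_i)}\le e^{-n\gamma}\prod_i\Big(1+\frac{d_f(X_i)}{1-\gamma}\Big).$$
Apply Markov's inequality and (9) to the functions $d_f/(1-\gamma)\ge-b/(1-\gamma)$. $\square$

Finally, concavity of the logarithm gives
$$\ell_n(sf)\ge s\,\ell_n(f),\qquad0<s\le1. \tag{10}$$

**Proof of Theorem 1.** We use the symmetrization and contraction inequalities (Boucheron, Lugosi and Massart, 2013, Section 11.3). If $\varphi$ is $\lambda$-Lipschitz and $\varphi(0)=0$, then for any countable family of integrable functions
$$E_0\sup_fS_n\Big(\varphi(f)-\int\varphi(f)\Big)\le2\lambda\,E_0\sup_f\sum_i\varepsilon_if(X_i). \tag{11}$$

Put $R=R_n(u)$, which is positive. We may assume that $2R<u$. By (10) and the continuity of $s\mapsto H(sf)$, the event $\Lambda_n>u$ implies one of the following:

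(i) $\ell_n(f)>u$ for some $f\in\mathcal F$ with $nH(f)\le16u$;

(ii) $\ell_n(f/2)\ge0$ for some $f\in\mathcal F$ with $nH(f)=16u$.

For the family in (i), inequality (11) gives $w(n)\le2R$. By (8) with $\vartheta=1-\sqrt{2R/u}$, the probability of (i) is at most $\exp\{-(\sqrt u-\sqrt{2R})^2\}$.

If the family in (ii) is nonempty, then $\gamma=u/n\le1/16$, because $H\le1$. The function $\varphi(y)=\sqrt{1+y/2}-1$ is $\frac12$-Lipschitz on $[-1,\infty)$, and
$$|\varphi(y)|=\frac{\sqrt{1+y}+1}{2(\sqrt{1+y/2}+1)}\,\big|\sqrt{1+y}-1\big|\ge\frac14\big|\sqrt{1+y}-1\big|.$$
Hence $H(f/2)\ge H(f)/16=\gamma$ for $f$ as in (ii). The function $d=\varphi(f)+H(f/2)$ is centered, satisfies $d\ge-0.3$, and
$$\sqrt{1+f/2}\le1-\gamma+d.$$
By the Lemma and (11), the probability of (ii) is at most $e^{-u+2R}$. Since $u-2R\ge(\sqrt u-\sqrt{2R})^2$, we obtain (4). $\square$

**Proof of Theorem 2.** We show that (a) $\Rightarrow$ (d) $\Rightarrow$ (c) $\Rightarrow$ (b) $\Rightarrow$ (a). We need the following inequality of Bousquet (2002); see Boucheron et al. (2013, Theorem 12.5).

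**Theorem A.** *Let $Z=\sup_gS_n(g)$, where $g$ ranges over a countable family with $|g|\le1$, $\int g=0$ and $n\|g\|^2\le1$. Then for all $\lambda\ge0$*
$$\log E_0e^{\lambda(Z-E_0Z)}\le(1+2E_0Z)(e^\lambda-1-\lambda).$$
*In particular, letting $\lambda\to0$, we have $\mathrm{Var}_0Z\le1+2E_0Z$.*

*Proof of (a) $\Rightarrow$ (d).* Choose $M\ge0$ and $n_0\ge2$ such that
$$P_0^n(\Lambda_n>M)\le1/4\qquad\text{for } n\ge n_0. \tag{12}$$
Let $n\ge n_0$. In this part $f$ ranges over $\mathcal F(1/\sqrt n)$. Put $F_n=\sup_ff$ and $T=2e^{M+4}$.

*Step 1: the local envelope.* We claim that $P_0(F_n>T)\le1/n$. Suppose not, and choose $B\subset\{F_n>T\}$ with $P_0(B)=1/n$. For $t\in B$ choose measurably, from a countable subfamily, a function $f_t$ with $f_t(t)>T$.

For each $f$ we have $|\log(1+f/2)|\le|f|$ and $\log(1+f/2)\ge f/2-f^2/4$. Thus $\ell_{n-1}(f/2)$ has mean at least $-1/4$ and variance at most 1. By Chebyshev's inequality it is below $-4$ with probability at most $1/9$.

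Let $A_i$ be the event that $X_i$ is the only observation in $B$ and that
$$\sum_{j\ne i}\log\big(1+f_{X_i}(X_j)/2\big)\ge-4.$$
These events are disjoint. Conditioning on $X_i$, we find
$$P_0^n\Big(\bigcup_iA_i\Big)\ge\Big(1-\frac1n\Big)^{n-1}-\frac19\ge\frac1e-\frac19>\frac14.$$
On each $A_i$ we have $\Lambda_n>\log(T/2)-4=M$. This contradicts (12) and proves the claim.

For every integer $j\ge1$ we have $F_{j^2n}\ge F_n/j$. The claim at the sample size $j^2n$ therefore gives $P_0(F_n>jT)\le1/(j^2n)$. Hence
$$n\int(F_n-T)_+\le T\sum_{j\ge1}j^{-2}\le2T. \tag{13}$$

*Step 2: the truncated log-likelihood.* Put
$$y_f=\frac{\min(f,T)}{8T},\qquad\psi_f=\log(1+y_f),\qquad Z=\sup_fS_n\Big(\psi_f-\int\psi_f\Big).$$
Then $|y_f|\le1/8$ and $|\psi_f|\le\min(1/4,|f|)$. The inequalities $y_f-y_f^2\le\psi_f\le y_f$ and $f-f^2\le\min(f,T)\le f$ give
$$-1/n\le-\|f\|^2\le\int\psi_f\le0.$$
Also $S_n(\psi_f)\le\ell_n(f/(8T))\le\Lambda_n$. So $Z\le\Lambda_n+1$, and (12) yields $P_0^n(Z\le M+1)\ge3/4$. By Theorem A,
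$$\tfrac34(E_0Z-M-1)_+^2\le\mathrm{Var}_0Z\le1+2E_0Z.$$
Thus $E_0Z\le C$. Theorem A with $\lambda=4$ now gives $E_0e^{4Z}\le C$.

*Step 3: removing the logarithm.* We have no direct control of the empirical second moments in Taylor's formula, so we use a random half of the sample instead. For $|y|\le1/8$,
$$e^{2y}\le1+2y+2e^{1/4}y^2\le1+2y+\tfrac{11}4y^2\le\tfrac12\big(1+(1+y)^4\big).$$
Multiply these inequalities for $y=y_f(X_i)$, $i=1,\dots,n$, and expand the product. This gives
$$e^{2S_n(y_f)}\le2^{-n}\sum_{I\subset\{1,\dots,n\}}\exp\Big\{4\sum_{i\in I}\psi_f(X_i)\Big\}.$$
Since $\int\psi_f\le0$, for every $I$ and $f$ we have
$$\sum_{i\in I}\psi_f(X_i)\le\sum_{i\in I}\Big(\psi_f(X_i)-\int\psi_f\Big)\le E_0(Z\mid X_i,\ i\in I).$$
By Jensen's inequality, $E_0\exp\{2\sup_fS_n(y_f)\}\le E_0e^{4Z}\le C$. Finally, $f\le8Ty_f+(F_n-T)_+$. Together with (13), this bounds the expectation in (d) for $n\ge n_0$.

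For $n<n_0$ we have $\mathcal F(1/\sqrt n)\subset\sqrt{n_0}\,\mathcal F(1/\sqrt{n_0})$. The expected supremum over a fixed centered family is nondecreasing in the sample size, so (d) follows.

*Proof of (d) $\Rightarrow$ (c).* Let $W$ be the supremum in (d). Since $\mathcal F(s\rho)\subset s\mathcal F(\rho)$ for $s\ge1$,
$$E_0\sup_{f\in\mathcal F(\rho)}S_k(f)\le W\max(1,\rho\sqrt k),\qquad k\ge0,\ \rho>0. \tag{14}$$

*Step 1: compactness.* Let $v_1,\dots,v_m\in\mathcal V$ have mutual distances at least $\delta$. For large $n$, all $v_j/\sqrt n$ belong to $\mathcal F(1/\sqrt n)$. The central limit theorem and Fatou's lemma give $E\max_j(G_j)_+\le W$, where $(G_j)$ is a centered Gaussian vector with covariances $\int v_iv_j$. Sudakov's inequality (Boucheron et al., 2013, Theorem 13.4) states that $E\max_jG_j\ge c_0\delta\sqrt{\log m}$, with an absolute constant $c_0>0$.

Hence $\mathcal V$ is totally bounded in $L_2(0,1)$. Its closure is compact and consists of centered functions of norm 1. Therefore $\kappa=\inf_{v\in\mathcal V}\int v_-$ lies in $(0,1]$, and
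$$\kappa\|f\|\le\int f_-=\int f_+\le1,\qquad f\in\mathcal F. \tag{15}$$

*Step 2: distant alternatives.* For $u\ge1$ define $\rho=\rho(u)$ by $n\rho^2=32u/\kappa^2$. We claim that
$$P_0^n\big(\ell_n(f)\ge0\text{ for some }f\in\mathcal F\setminus\mathcal F(\rho(u))\big)\le\exp\{-u+C\sqrt u\}. \tag{16}$$
By (10) it suffices to consider $f\in\mathcal F$ with $\|f\|=\rho$. Partition $\mathcal V$ into finitely many cells of diameter at most $\kappa/2$. Their number depends only on $\mathcal A$, so we may further restrict $f/\rho$ to one cell. Assume that such functions $f$ exist.

Fix $v$ in the cell, and put $B=\{v<0\}$ and $\tau=\kappa\rho/2$. Then $0<P_0(B)<1$, and $\tau\le1/2$ by (15). Moreover,
$$\int_Bf\le\rho\Big(\int_Bv+\frac\kappa2\Big)\le-\tau.$$
We have $\sqrt{1+f}\le1+f/2-f_-^2/8$ and $f_-^2\ge2\tau f_--\tau^2\ge-2\tau f\mathbf 1_B-\tau^2$. Consequently
$$\sqrt{1+f}\le1-\frac{\tau^2}8+d_f,\qquad d_f=\frac f2+\frac\tau4\Big(f\mathbf 1_B-\int_Bf\Big)\ge-\frac58.$$

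To estimate $S_n(d_f)$, let $m_f$ be the average of $f$ over $B^c$, and put $\tilde f=f\mathbf 1_B+m_f\mathbf 1_{B^c}$. Then
$$f\mathbf 1_B-\int_Bf=\tilde f-m_f\big(\mathbf 1_{B^c}-P_0(B^c)\big).$$
The function $\tilde f$ is the conditional expectation of $f$ with respect to a $\sigma$-field which does not depend on $f$. Jensen's inequality and (14) thus give $E_0\sup_fS_n(\tilde f)\le W\rho\sqrt n$. Also
$$|m_f|\le\frac{\rho}{\sqrt{P_0(B^c)}},\qquad E_0\big|S_n(\mathbf 1_{B^c}-P_0(B^c))\big|\le\sqrt{nP_0(B^c)}.$$
It follows that $E_0\sup_fS_n(d_f)\le(W+1)\rho\sqrt n\le C\sqrt u$. The Lemma, with $b=5/8$ and $\gamma=\tau^2/8=u/n\le1/32$, proves (16).

*Step 3: close alternatives.* Apply (8) to $\mathcal F(\rho)$ with $1-\vartheta=c=u^{-1/3}/2$. By (14) and Jensen's inequality, $Ew(K)\le W(1+\rho\sqrt{cn})$. Hence
$$\log P_0^n\Big(\sup_{f\in\mathcal F(\rho)}\ell_n(f)\ge u\Big)\le-u+cu+\frac Wc+C\sqrt{\frac uc}\le-u+Cu^{2/3}.$$
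Together with (16), this gives (c).

*Proof of (c) $\Rightarrow$ (b).* Put $u_n=nx_n^2/2$. The upper estimate follows at once from (c).

For the lower estimate let $D(f)=\int(1+f)\log(1+f)$. Under $P_f^n$ the statistic $\ell_n(f)$ has mean $nD(f)$. The inequality $q\log^2q\le(q-1)^2$, Pinsker's inequality and $\log q\le q-1$ give
$$\mathrm{Var}_f\,\ell_n(f)\le n\|f\|^2,\qquad2\Big(\int f_-\Big)^2\le D(f)\le\|f\|^2. \tag{17}$$
Fix $a\in\mathcal A$ and $\delta>0$. Since $u_n=o(n)$, for large $n$ there is $f_n=\vartheta_na\in\mathcal F$ with $nD(f_n)=(1+\delta)u_n$. By (17), the variance of $\ell_n(f_n)$ under $P_{f_n}^n$ is $O(u_n)$. A change of measure and Chebyshev's inequality give
$$P_0^n(\Lambda_n\ge u_n)\ge e^{-(1+2\delta)u_n}P^n_{f_n}\big(u_n\le\ell_n(f_n)\le(1+2\delta)u_n\big)=e^{-(1+2\delta)u_n}(1-o(1)).$$
Since $\delta$ is arbitrary, (b) follows.

*Proof of (b) $\Rightarrow$ (a).* Suppose that (a) fails. Then there are $\eta>0$ and a strictly increasing sequence $n_j\ge j^2$ with $P_0^{n_j}(\Lambda_{n_j}>j)\ge\eta$. Define $x_n$ by $nx_n^2=2j$ for $n_j\le n<n_{j+1}$. Then $x_n\to0$ and $nx_n^2\to\infty$, but along $n_j$ the limit in (b) is 0. $\square$

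**Proof of the Corollary.** Split the power of the most powerful test according to whether $\ell_n(f)>L-s$. For every $s>0$ this gives
$$\beta^*_{n\alpha}(f)\le P_f^n(\ell_n(f)>L-s)+e^{-s}. \tag{18}$$
By (15) and (17),
$$\mathrm{Var}_f\,\ell_n(f)\le\frac{nD(f)}{2\kappa^2},\qquad D(f)\le\kappa^{-2}.$$
Take $s=\sqrt L$ in (18). By Chebyshev's inequality, $\beta^*_{n\alpha}(f)\to0$ as $\alpha\to0$, uniformly over all $n$ and $f$ with $nD(f)\le L-L^{2/3}$.

By (c) there is $C_1$ such that $c_{n\alpha}\le L+C_1L^{2/3}$ for all $n$ and all large $L$. Since $\Lambda_n\ge\ell_n(f)$, Chebyshev's inequality also gives $\beta_{n\alpha}(f)\to1$, uniformly over all $n$ and $f$ with $nD(f)\ge L+(C_1+1)L^{2/3}$.

Hence, for small $\alpha$ and all nonzero $f\in\mathcal F$,
$$\frac{L-L^{2/3}}{D(f)}\le N^*(\alpha,\beta,f)\le N(\alpha,\beta,f)\le\frac{L+(C_1+1)L^{2/3}+\kappa^{-2}}{D(f)}.\qquad\square$$

**Proof of Theorem 3.** A Donsker class $\mathcal V$ of centered functions is totally bounded in $L_2(0,1)$ and satisfies $\sup_nn^{-1/2}E_0\sup_v|S_n(v)|<\infty$. Moreover,
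$$\lim_{\delta\to0}\limsup_n\ n^{-1/2}E_0\sup_{v,v'\in\mathcal V,\ \|v-v'\|\le\delta}|S_n(v-v')|=0 \tag{19}$$
(van der Vaart and Wellner, 1996, Lemma 2.3.11). So (d) holds, and (14)–(16) are available.

*Proof of (5).* Fix $\eta>0$. Choose $\delta\in(0,\eta)$ and $n_1$ such that the expectation in (19) is at most $\eta\sqrt n$ for $n\ge n_1$.

Let $n\ge n_1$ and $\rho=\rho(2u)$. Partition $\mathcal F(\rho)\setminus\{0\}$ so that, within each part, the directions $f/\|f\|$ differ by at most $\delta$ and the norms differ by at most $\delta\rho$. This can be done with at most $m_\delta$ parts, where $m_\delta$ does not depend on $n$ or $u$.

Fix $f_0=\|f_0\|v_0$ in one part. For $f=\|f\|v$ in the same part,
$$f-f_0=\|f\|(v-v_0)+(\|f\|-\|f_0\|)v_0.$$
Hence, with suprema taken over this part,
$$E_0\sup_fS_n(f)=E_0\sup_fS_n(f-f_0)\le2\eta\rho\sqrt n.$$
Apply (9) and Markov's inequality to each part, and use (16) with $2u$ in place of $u$. We obtain
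$$P_0^n(\Lambda_n\ge u)\le m_\delta\exp\{-u+C\eta\sqrt u\}+\exp\{-2u+C\sqrt u\},$$
where $C$ does not depend on $\eta$.

For $n<n_1$, note that $\mathcal F=\mathcal F(1/\kappa)$ by (15). Then (9) and (14) give $P_0^n(\Lambda_n\ge u)\le\exp\{-u+C\sqrt{n_1}\}$. Since $\eta$ is arbitrary, (5) follows.

*Proof of (6).* By (5), there is a function $s=s(L)\ge1$ with $s\to\infty$ and $s=o(\sqrt L)$ such that $c_{n\alpha}\le L+s$ for all $n$ and all large $L$. From (18) and $\Lambda_n\ge\ell_n(f)$ we get
$$0\le\beta^*_{n\alpha}(f)-\beta_{n\alpha}(f)\le P_f^n\big(|\ell_n(f)-L|\le s\big)+e^{-s}. \tag{20}$$
If $n\|f\|^2\le L/2$, Markov's inequality bounds the probability in (20) by
$$e^{s-L}(1+\|f\|^2)^n\le e^{s-L/2}.$$
In the remaining case we use the Kolmogorov-Rogozin inequality (Rogozin, 1961).

**Theorem B.** *Let $\zeta_1,\dots,\zeta_n$ be i.i.d., and suppose that $\zeta_1$ falls in each closed interval of length $\lambda$ with probability at most $1-p$. Then $\sum_i\zeta_i$ falls in each interval of length $\lambda'\ge\lambda$ with probability at most $C_0\lambda'/(\lambda\sqrt{np})$, where $C_0$ is an absolute constant.*

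Let $n\|f\|^2>L/2$. By (15) and the Cauchy-Schwarz inequality,
$$P_0(f<0)\ge\kappa^2,\qquad P_0(f>\kappa\|f\|/2)\ge\kappa^2/4.$$
Since $1+f\ge1-b$, both events have $P_f$-probability at least $p=(1-b)\kappa^2/4$. Put $\lambda=\kappa\|f\|/4\le1/4$. On the first event $\log(1+f)<0$, and on the second $\log(1+f)>\lambda$. So Theorem B applies to $\zeta_i=\log(1+f(X_i))$ under $P_f$, with $\lambda'=2s$. It bounds the probability in (20) by
$$\frac{Cs}{\|f\|\sqrt n}\le\frac{Cs}{\sqrt L}.$$
In both cases the bound tends to 0 uniformly in $n$ and $f$, which proves (6). $\square$

## Appendix. Two examples

**Example 1 (directions outside $L_2$).** Fix $r\in(1/2,1)$ and $M\ge1$. Let $\mathcal A$ be any countable family of functions $g-1$, where $g$ is a nonincreasing density with $M^{-1}t^{-r}\le g(t)\le Mt^{-r}$.

For $f=\vartheta(g-1)$ we have $1+f\ge4$ on $(0,(\vartheta/4M)^{1/r})$. Hence $H(f)\ge\frac12(\vartheta/4M)^{1/r}$, and $nH(f)\le16u$ implies $\vartheta\le C(u/n)^r$. On each interval $(2^{-j-1},2^{-j}]$, order the observations and apply Abel summation and Doob's inequality. This gives
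$$E_0\sup_g\Big|\sum_i\varepsilon_i(g(X_i)-1)\Big|\le\sqrt n+C\sum_{j\ge0}2^{jr}\min\big(n2^{-j},\sqrt{n2^{-j}}\big)\le Cn^r.$$
So $R_n(u)\le Cu^r$. By Theorem 1, for all $n\ge1$ and $u>0$,
$$P_0^n(\Lambda_n>u)\le2\exp\{-u+Cu^{(1+r)/2}\}.$$

**Example 2 (the power $2/3$ is optimal).** Let $B=[1/2,1]$. Let the functions $\sigma_1,\sigma_2,\dots$ vanish off $B$ and be independent symmetric signs under the uniform law on $B$. Let $\mathcal A$ consist of
$$a_{mj}=\Big(1-\frac2m\Big)(1-2\cdot\mathbf 1_B)+\frac2m\sigma_j,\qquad m\ge4,\quad1\le j\le2^{m^2}.$$
These functions satisfy (2), $|a_{mj}|\le1$ and $\|a_{mj}\|\ge1/2$. By Hoeffding's inequality,
$$P_0^n\Big(\sup_{m,j}\frac{|S_n(\sigma_j)|}{m}>t\sqrt n\Big)\le\sum_{m\ge4}2^{m^2+1}e^{-t^2m^2/2}.$$
The right-hand side is integrable over $t\ge2$, so condition (d) holds.

Take $n=m^3$ and $k=m^2$. Suppose that exactly $k$ observations fall in $B$. With conditional probability $1-(1-2^{-k})^{2^k}>1/2$, some $\sigma_j$ with $j\le2^k$ equals 1 at all of them. In that case
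$$\Lambda_n\ge u:=\log\big[(2-2/m)^{n-k}(4/m)^k\big].$$
The binomial law with parameters $n$ and $1/m$ has its mode at $k$. Therefore
$$e^uP_0^n(\Lambda_n\ge u)\ge2^{k-1}\binom nk\Big(\frac1m\Big)^k\Big(1-\frac1m\Big)^{n-k}\ge\frac{2^{k-1}}{n+1}.$$
Here $k=n^{2/3}$, and $u\sim n\log2$ as $m\to\infty$. Hence $P_0^n(\Lambda_n\ge u)\ge\exp\{-u+\frac12u^{2/3}\}$ for all large $m$.
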